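\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]

\def \E{\mathbb{E}}
\def \F{\mathbb{F}}
\def \N{\mathbb{N}}
\def \P{\mathbb{P}}
\def \Q{\mathbb{Q}}
\def \R{\mathbb{R}}
\def \B{{\mathcal B}}
\def \Dc{{\mathcal D}}
\def \Ec{{\mathcal E}}
\def \Fc{{\mathcal F}}
\def \Tc{{\mathcal T}}
\def \tEc{{\widetilde{\mathcal E}}}
\def \eps{\varepsilon}

\title{The Best Optimality Factor for Equilibria of Multi-dimensional Time-inconsistent Stopping Problems}
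\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stopping of a continuous strong Markov process in $\R^d$ under a continuous, nonincreasing discount function $\delta$ that vanishes at infinity but need {\it not} be log sub-additive. The payoff is continuous and nonnegative, and the discounted payoff has an integrable supremum and tends to zero. Under Hunt's hypothesis, we show that a single equilibrium stopping region attains, at every state, an explicit fraction $\kappa(\delta)$ of the value of every other equilibrium. For every $\delta$ and every $d\ge2$, this fraction is the best possible, already among Ornstein--Uhlenbeck processes. It equals one exactly when $\delta$ is log sub-additive. It lies strictly between zero and one exactly when $\delta$ is non-exponential and $e^{-rt}\le\delta(t)\le Ce^{-rt}$ for some $r$ and $C$. It is zero in all other cases. In particular, the sufficient condition of Huang and Wang for the existence of optimal equilibria is also necessary, if they are to exist for all such processes and payoffs.
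\end{abstract}

\section{Introduction}
An agent who follows the consistent planning of Strotz \cite{Strotz} has to identify the plans that none of his future selves will abandon, called {\it equilibria}, and then select one of them. For stopping under non-exponential discounting, Huang and Zhou \cite{HZ19,HZ20} proposed to select an {\it optimal} equilibrium, whose value is at least that of any other equilibrium at every state. They proved its existence in discrete time and for one-dimensional diffusions.

Huang and Wang \cite[Theorem 4.1]{HW} treated continuous strong Markov processes in $\R^d$. Assuming a reference measure and Hunt's hypothesis, they found an equilibrium that is optimal within the class $\tEc$ of finely closed equilibria $R$ for which $\overline R\setminus R$ is semipolar.

All of these results require the discount function to be {\it log sub-additive}:
\begin{equation}\label{DI}
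\delta(s)\delta(t)\le\delta(s+t),\quad\forall s,t\ge0.
\end{equation}
This condition aligns the selves: a delay that a later self accepts is also welcome to all earlier selves. It excludes increasing impatience, which is also observed in experiments (see the discussion in \cite{YY}). It can also be destroyed by an arbitrarily small perturbation of hyperbolic discounting. Equilibria in the sense of \cite{HW} exist without \eqref{DI}, so the selection problem remains.

This paper determines what becomes of the theorem of Huang and Wang when \eqref{DI} is dropped. Call an equilibrium {\it $c$-optimal} if its value is at least $c$ times that of every equilibrium, at every state. For a continuous, nonincreasing $\delta$ with $\delta(0)=1$ and $\delta(\infty)=0$, put $r:=\sup_{t>0}\big(-\frac1t\log\delta(t)\big)\in(0,\infty]$ and
\begin{equation}\label{kappa}
\kappa(\delta):=
\begin{cases}
1, & \text{if \eqref{DI} holds},\\
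\inf_{t\ge0}\, e^{-rt}/\delta(t), & \text{if \eqref{DI} fails and } r<\infty,\\
0, & \text{if \eqref{DI} fails and } r=\infty.
\end{cases}
\end{equation}
Our main result, Theorem~\ref{thm:main}, has two parts. First, under Hunt's hypothesis and the conditions of \cite{HW} on the payoff, a $\kappa(\delta)$-optimal equilibrium exists. The comparison holds not only with $\tEc$, but with all equilibria, and indeed with all history-dependent and randomized stopping times that no self wants to cut short. Second, for every $\delta$, every $c\in(\kappa(\delta),1]$ and every $d\ge2$, there are an Ornstein--Uhlenbeck process in $\R^d$ and a bounded continuous payoff for which no equilibrium is $c$-optimal. These examples meet every assumption of \cite{HW} except \eqref{DI}.

It follows that \eqref{DI} is necessary and sufficient for optimal equilibria to exist in all such problems. This equivalence also holds for $d=1$; see Corollary~\ref{coro:iff}. Moreover, the guarantee can collapse at once. For $\delta(t)=1/(1+t^p)$, the best factor is $1$ if $p\le1$ and $0$ if $p>1$.

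For the existence part, we measure how far a stopping time is from being acceptable to all selves. Under \eqref{DI}, this defect is sub-additive under maxima, which leads to a largest acceptable stopping time. The intermediate case $0<\kappa(\delta)<1$ then follows from a comparison with exponential discounting.

Sharpness rests on two constructions. In a {\it chain}, every self must be allowed to wait for the next prize, but the first self will not wait for the last one. In a {\it fork}, two streams of the process merge and then pass two prizes, which the selves on the two streams rank in opposite ways. Any stopping region disappoints one of the streams, and a cascade of premature stopping along that stream turns the disappointment into an arbitrarily large relative loss. An analytic lemma shows that the fork can be built whenever \eqref{DI} fails and the chain does not already give the bound $\kappa(\delta)$.

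\subsection{Related Work}
We use the equilibrium notion of Huang and Nguyen-Huu \cite{HN}, as does \cite{HW}. It is now often called {\it mild}. Under \eqref{DI}, its relation to weak and strong equilibria is studied by Bayraktar, Zhang, and Zhou \cite{BZZ} for Markov chains, and by Bayraktar, Wang, and Zhou \cite{BWZ} for one-dimensional diffusions. Wang and Zhou \cite{WZ} recently constructed weak equilibria for multi-dimensional diffusions on a finite horizon, again under decreasing impatience. Yu and Yuan \cite{YY} allow general discount functions and prove the existence of relaxed equilibria.

The closest negative result that we know is \cite[Example 3.1]{HZ19}. It gives a two-state chain in discrete time that has no equilibrium at all for certain discount functions violating \eqref{DI}. Our examples cover {\it every} such discount function, in a setting where equilibria always exist.

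Several ideas below have earlier sources. Lemma~\ref{lem:defect}~(iii) is a quantitative version, for stopping times, of the intersection argument in \cite{HZ19,HZ20,HW}. Inequality \eqref{later better} is the principle, from the same papers, that an equilibrium which stops later is better. Successive postponement and successive premature stopping are known from the deterministic examples of O'Donoghue and Rabin \cite{OR}. Kleinberg, Oren, and Raghavan \cite{KOR} study worst-case ratios for sophisticated agents on graphs, and show that the loss of reward can be exponential. Their benchmark is the optimal plan of an unbiased agent, whereas ours consists of the other equilibria.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:exist} constructs the equilibria that attain $\kappa(\delta)$, and Section~\ref{sec:obstruct} builds the chain and the fork. Section~\ref{sec:main} gives the main result and settles a case left open in the example of \cite{HW}. The appendix proves the analytic lemma.

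\section{The Setup and Preliminaries}\label{sec:setup}
Let $\B$ be the Borel $\sigma$-algebra of $\R^d$. Let $X$ be the coordinate process on $\Omega:=C([0,\infty);\R^d)$, with raw filtration $(\Fc^X_t)$ and shifts $(\theta_t)$. We are given laws $(\P^x)_{x\in\R^d}$, Borel in $x$ and with $\P^x(X_0=x)=1$, under which $X$ is a time-homogeneous strong Markov process relative to $(\Fc^X_{t+})$. Let $\F=(\Fc_t)$ be the universal augmentation, which is right-continuous. We write $\Tc$ for the $[0,\infty]$-valued stopping times of $\F$, and $\Tc^0\subseteq\Tc$ for those of $(\Fc^X_{t+})$. For $R\in\B$, set
\[
\tau_R:=\inf\{t\ge0:X_t\in R\},\qquad \rho_R:=\inf\{t>0:X_t\in R\}.
\]

We use the following standard facts from \cite[Chapter I]{BG}. Both $\tau_R$ and $\rho_R$ belong to $\Tc$, and $\P^x(\rho_R=0)\in\{0,1\}$. For each $x$, there are compact sets $K_n\subseteq R$ with $\tau_{K_n}\downarrow\tau_R$ $\P^x$-a.s. For each $x$, every element of $\Tc$ agrees $\P^x$-a.s. with an element of $\Tc^0$.

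A point $x$ is {\it regular} to $R$ if $\rho_R=0$ $\P^x$-a.s. The set $R$ is {\it finely closed} if it contains all its regular points, {\it thin} if it has none, and {\it semipolar} if it is a countable union of thin sets. It is {\it polar} if $\rho_R=\infty$ $\P^x$-a.s. for all $x$. The points of $R$ that are not regular to $R$ form a semipolar set \cite[Proposition II.3.3]{BG}.

\begin{Assumption}[Hunt's hypothesis]\label{asm:H}
Every semipolar Borel set is polar.
\end{Assumption}

A {\it discount function} is a continuous, nonincreasing $\delta:[0,\infty)\to[0,1]$ with $\delta(0)=1$ and $\lim_{t\to\infty}\delta(t)=0$. The payoff $f:\R^d\to\R_+$ is continuous. As in \cite[Theorem 4.1]{HW}, we assume throughout that
\begin{equation}\label{integrable}
\E^x\Big[\sup_{t\ge0}\delta(t)f(X_t)\Big]<\infty\quad\text{and}\quad\lim_{t\to\infty}\delta(t)f(X_t)=0\ \ \P^x\text{-a.s.},\qquad\forall x\in\R^d.
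\end{equation}
Every discounted payoff at time $\infty$ is taken to be zero. Note that \eqref{integrable} holds if $f$ is bounded.

\subsection{Equilibria and Their Comparison}
For $R\in\B$, let $J(x,R):=\E^x[\delta(\rho_R)f(X_{\rho_R})]$ and $V(x,R):=f(x)\vee J(x,R)$.

\begin{Definition}
A set $R\in\B$ is an equilibrium if $J(\cdot,R)\ge f$ on $R^c$ and $J(\cdot,R)\le f$ on $R$. The set of equilibria is denoted by $\Ec$. Given $c\in[0,1]$, we call $R\in\Ec$ $c$-optimal if
\begin{equation}\label{c-opt}
V(x,R)\ge c\,V(x,T),\quad\forall x\in\R^d,
\end{equation}
for all $T\in\Ec$. A $1$-optimal equilibrium is called optimal. If \eqref{c-opt} holds for all closed $T\in\Ec$, we say that $R$ is $c$-optimal against closed equilibria.
\end{Definition}

The two inequalities that define $\Ec$ restate the fixed-point condition $\Theta(R)=R$ of \cite{HW}. The set $\R^d$ is always an equilibrium. Since closed equilibria belong to $\tEc$, the equilibrium of \cite[Theorem 4.1]{HW} is $1$-optimal against closed equilibria.

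For $R\in\Ec$, we have $V(x,R)=\E^x[\delta(\tau_R)f(X_{\tau_R})]$. The strong Markov property therefore gives, for all $\sigma\in\Tc$,
\begin{equation}\label{eq sust}
\E^x[\delta(\tau_R-\sigma)f(X_{\tau_R})\mid\Fc_\sigma]=V(X_\sigma,R)\ge f(X_\sigma)\quad\text{on }\{\sigma\le\tau_R,\ \sigma<\infty\}.
\end{equation}

\subsection{Sustainable Stopping Times}
Property \eqref{eq sust} says that no self prefers to stop ahead of the plan. It makes sense for plans that depend on the history or on a lottery. A {\it randomized stopping time} is a family $\tau=(\tau_u)_{0<u<1}$ in $\Tc$ that is nondecreasing and left-continuous in $u$. Here $u$ is drawn uniformly and independently of $X$. Elements of $\Tc$ are identified with constant families.

\begin{Definition}
A randomized stopping time $\tau$ is sustainable at $x$ if, for all $\sigma\in\Tc$,
\[
\E^x\bigg[\int_0^1\big(\delta(\tau_u-\sigma)f(X_{\tau_u})-f(X_\sigma)\big)1_{\{\sigma<\tau_u\}}\,du\ \bigg|\ \Fc_\sigma\bigg]\ge0\quad\P^x\text{-a.s.}
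\]
We denote by $W(x)$ the supremum of $\int_0^1\E^x[\delta(\tau_u)f(X_{\tau_u})]\,du$ over all such $\tau$.
\end{Definition}

By \eqref{eq sust}, $\tau_T$ is sustainable at every $x$ when $T\in\Ec$. Hence
\begin{equation}\label{W>V}
W\ge V(\cdot,T),\quad\forall T\in\Ec.
\end{equation}

\section{Construction of Equilibria}\label{sec:exist}
In Sections~\ref{subsec:defect} and \ref{subsec:largest} we assume \eqref{DI}. Then $\delta>0$, because $\delta(t)\ge\delta(t/n)^n$ for all $n$.

\subsection{The Defect of a Stopping Time}\label{subsec:defect}
Fix countable algebras $\mathcal A_q$, increasing in $q\in\Q_+$, such that $\mathcal A_q$ generates $\Fc^X_q$. Let $\Dc\subseteq\Tc^0$ be the countable set of stopping times that take finitely many values in $\Q_+\cup\{\infty\}$ and satisfy $\{\tau=q\}\in\mathcal A_q$ for $q\in\Q_+$. For each $x$, every $\tau\in\Tc$ is a $\P^x$-a.s. limit in $[0,\infty]$ of elements of $\Dc$. To see this, round $\tau$ strictly upwards to a finite grid, approximate the level sets by sets of $\mathcal A_q$, and pass to a subsequence.

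Put $G_t:=\delta(t)f(X_t)$, with $G_\infty=0$. For $s,t\in[0,\infty]$, define
\[
H(s,t):=\delta(s)\big(f(X_s)-\delta(t-s)f(X_t)\big)\ \text{ if }s<t,\qquad H(s,t):=0\ \text{ if }s\ge t.
\]
By \eqref{DI}, $0\le\delta(s)\delta(t-s)f(X_t)\le G_t$ for $s<t$. Thus $|H(s,t)|\le G_s\vee G_t$. By \eqref{integrable}, $H$ is a.s. continuous on the compact square $[0,\infty]^2$ and has an integrable bound. The {\it defect} of a randomized stopping time $\tau$ is
\[
\Delta(x,\tau):=\sup_{\sigma\in\Tc}\E^x\Big[\int_0^1H(\sigma,\tau_u)\,du\Big]\ge0.
\]
By dominated convergence, the supremum may be restricted to $\sigma\in\Dc$. We also need the weights
\[
w(s,t):=\frac{\delta(s)\delta(t-s)}{\delta(t)}\in[0,1]\quad\text{for }s\le t<\infty,\qquad w(s,\infty):=0.
\]

\begin{Lemma}\label{lem:defect}
Assume \eqref{DI}. Fix $x\in\R^d$ and randomized stopping times $\tau$, $\tau'$, and $\tau^n$, $n\in\N$.
\begin{itemize}
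\item[(i)] If $\sigma\in\Tc$ and $Z$ is $\Fc_\sigma$-measurable with values in $[0,1]$, then $\E^x[Z\int_0^1H(\sigma,\tau_u)du]\le\Delta(x,\tau)$. In particular, $\tau$ is sustainable at $x$ if and only if $\Delta(x,\tau)=0$.
\item[(ii)] If $\tau^n_u\to\tau_u$ $du\otimes\P^x$-a.e., then $\Delta(x,\tau^n)\to\Delta(x,\tau)$.
\item[(iii)] For all $\sigma\in\Tc$, $\E^x\big[\int_0^1\int_0^1H(\sigma,\tau_u\vee\tau'_{u'})\,du'du\big]\le\Delta(x,\tau)+\Delta(x,\tau')$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $\sigma_a:=\sigma$ on $\{Z>a\}$ and $\sigma_a:=\infty$ elsewhere. Then $\sigma_a\in\Tc$ and $ZH(\sigma,\cdot)=\int_0^1H(\sigma_a,\cdot)\,da$, which gives the inequality. Taking indicators for $Z$ shows that $\Delta(x,\tau)=0$ if and only if $\E^x[\int_0^1H(\sigma,\tau_u)du\mid\Fc_\sigma]\le0$ for all $\sigma$. As $\delta>0$, this is sustainability.

(ii) The two defects differ by at most $\E^x[\int_0^1\sup_s|H(s,\tau^n_u)-H(s,\tau_u)|\,du]$. This tends to zero by the uniform continuity of $H$ and dominated convergence.

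(iii) For all $s,t,t'\in[0,\infty]$,
\begin{equation}\label{pathwise}
H(s,t\vee t')\le H(s,t)+w(s\wedge t,t)\,H(s\vee t,t').
\end{equation}
Indeed, equality holds unless $s<t<t'$. In that case the right hand side equals
\[
\delta(s)\big(f(X_s)-\delta(t-s)\delta(t'-t)f(X_{t'})\big),
\]
which is at least $H(s,t')$ by \eqref{DI}. Now put $(s,t,t')=(\sigma,\tau_u,\tau'_{u'})$. For fixed $u$, integrate in $u'$ and apply (i) to the last term, with the stopping time $\sigma\vee\tau_u$. Then integrate in $u$.
\end{proof}

For $\tau,\tau'\in\Tc$, part (iii) reads $\Delta(x,\tau\vee\tau')\le\Delta(x,\tau)+\Delta(x,\tau')$. Together with (ii), it gives $\Delta(x,\sup_{n\ge m}\tau_n)\le\sum_{n\ge m}\Delta(x,\tau_n)$ for any sequence $(\tau_n)$ in $\Tc$. Another use of (ii) yields
\begin{equation}\label{limsup}
\sum_n\Delta(x,\tau_n)<\infty\quad\Longrightarrow\quad\limsup_n\tau_n\text{ is sustainable at }x.
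\end{equation}
Also, $G_\tau-G_{\tau\vee\tau'}\le H(\tau,\tau')$ by \eqref{DI}. Therefore,
\begin{equation}\label{later better}
\E^x[G_\tau]\le\E^x[G_{\tau\vee\tau'}]\quad\text{if }\tau,\tau'\in\Tc\text{ and }\tau'\text{ is sustainable at }x.
\end{equation}

\subsection{The Largest Sustainable Stopping Time}\label{subsec:largest}

\begin{Lemma}\label{lem:largest}
Assume \eqref{DI}. There exists $\tau^*\in\Tc^0$ that is sustainable at every $x\in\R^d$ and has the following property. If a randomized stopping time $\tau$ is sustainable at $x$, then $\sup_u\tau_u\le\tau^*$ $\P^x$-a.s.
\end{Lemma}

\begin{proof}
Let $\Lambda(x,\tau):=\E^x[1-e^{-\tau}]$. For $\tau\in\Dc$, both $\Lambda(\cdot,\tau)$ and $\Delta(\cdot,\tau)$ are Borel. Hence so is
\[
M_n(x):=\sup\{\Lambda(x,\tau):\tau\in\Dc,\ \Delta(x,\tau)<2^{-n}\},
\]
where $\tau=0$ is always admissible. Enumerate $\Dc$, and let $\tau^x_n$ be its first element $\tau$ with $\Delta(x,\tau)<2^{-n}$ and $\Lambda(x,\tau)>M_n(x)-2^{-n}$. This choice is Borel in $x$, so that
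\[
\tau^*(\omega):=\limsup_n\tau_n^{\omega(0)}(\omega)
\]
belongs to $\Tc^0$. It is sustainable at every $x$ by \eqref{limsup}, and $\Lambda(x,\tau^*)\ge\lim_nM_n(x)$ by Fatou's lemma.

Suppose that $\tau\in\Tc$ is sustainable at $x$. Then so is $\tau\vee\tau^*$. Approximating $\tau\vee\tau^*$ by elements of $\Dc$ and using Lemma~\ref{lem:defect}~(ii), we get $\Lambda(x,\tau\vee\tau^*)\le M_n(x)$ for all $n$. Thus $\Lambda(x,\tau\vee\tau^*)\le\Lambda(x,\tau^*)$, which means that $\tau\le\tau^*$ $\P^x$-a.s.

Now let $\tau$ be randomized and sustainable at $x$. We have $\tau_u\vee\tau_{u'}=\tau_{u\vee u'}$, and $u\vee u'$ has the law of $\sqrt u$ when $u,u'$ are independent and uniform. By Lemma~\ref{lem:defect}~(iii), the family $(\tau_{\sqrt u})$ is sustainable at $x$. Iterating this and applying Lemma~\ref{lem:defect}~(ii), we find that $\sup_u\tau_u\in\Tc$ is sustainable at $x$. The previous paragraph completes the proof.
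\end{proof}

To identify $\tau^*$ as an entry time, we decompose paths at a stopping time $\zeta\in\Tc^0$. If $\zeta(\omega)<\infty$, let $\omega\otimes\omega'$ be the path that follows $\omega$ until $\zeta(\omega)$ and has the increments of $\omega'$ afterwards. For $\sigma\in\Tc^0$, put $\sigma^\omega(\omega'):=(\sigma(\omega\otimes\omega')-\zeta(\omega))^+$. Then $\sigma^\omega\in\Tc^0$, the map $(\omega,\omega')\mapsto\sigma^\omega(\omega')$ is $\Fc^X_{\zeta+}\otimes\Fc^X_\infty$-measurable, and
\[
(\sigma\vee\zeta)(\omega)=\zeta(\omega)+\sigma^\omega(\theta_\zeta\omega).
\]
By the strong Markov property, the conditional law of $\theta_\zeta\omega$ given $\Fc_\zeta$ is $\P^{X_\zeta(\omega)}$ on $\{\zeta<\infty\}$.

\begin{Proposition}\label{prop:DI}
Assume \eqref{DI}, and let $R_\star:=\{x\in\R^d:\P^x(\tau^*=0)=1\}$. Then $\tau^*=\tau_{R_\star}$ $\P^x$-a.s. for all $x$. Moreover, $R_\star$ is a finely closed equilibrium, it is contained in every finely closed equilibrium, and $V(\cdot,R_\star)=W$.
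\end{Proposition}

\begin{proof}
The set $R_\star$ is Borel. By Lemma~\ref{lem:largest}, it consists of the states at which only the zero stopping time is sustainable. Fix $x\in\R^d$.

{\it Step 1: $X_{\tau^*}\in R_\star$ a.s. on $\{\tau^*<\infty\}$.} Take $\zeta=\tau^*$ and $\tau':=\zeta+\tau^*\circ\theta_\zeta$, with $\tau':=\infty$ if $\zeta=\infty$. For $\sigma\in\Dc$, \eqref{pathwise} gives
\[
H(\sigma,\tau')\le H(\sigma,\tau^*)+w(\sigma\wedge\zeta,\zeta)H(\sigma\vee\zeta,\tau').
\]
The weight is $\Fc_\zeta$-measurable and vanishes on $\{\zeta=\infty\}$. For a.e. $\omega\in\{\zeta<\infty\}$,
\[
\E^x[H(\sigma\vee\zeta,\tau')\mid\Fc_\zeta](\omega)=\E^{X_\zeta(\omega)}\bigg[1_{\{\sigma^\omega<\infty\}}\frac{\delta(\zeta(\omega)+\sigma^\omega)}{\delta(\sigma^\omega)}H(\sigma^\omega,\tau^*)\bigg]\le0.
\]
The inequality follows from Lemma~\ref{lem:defect}~(i), as the ratio lies in $[0,1]$ and $\tau^*$ is sustainable at $X_\zeta(\omega)$. Hence $\Delta(x,\tau')=0$, and $\tau'\le\tau^*$ a.s. by Lemma~\ref{lem:largest}. That is, $\tau^*\circ\theta_\zeta=0$ a.s. on $\{\zeta<\infty\}$. The strong Markov property gives the claim.

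{\it Step 2: $\tau^*=\tau_{R_\star}$ a.s.} By Step 1, it suffices to show that $\tau^*\le\zeta:=\tau_K$ a.s. for each compact $K\subseteq R_\star$. Let $\eta\in\Dc$ and $\sigma:=\zeta+\eta\circ\theta_\zeta$. For any $A\in\Fc_\zeta$ with $A\subseteq\{\zeta<\tau^*\}$, Lemma~\ref{lem:defect}~(i) gives
\[
0\ge\E^x[1_A\,w(\zeta,\sigma)H(\sigma,\tau^*)]=\int_A\delta(\zeta(\omega))\,\E^{X_\zeta(\omega)}\big[H(\eta,(\tau^*)^\omega)\big]\,\P^x(d\omega).
\]
Since $\Dc$ is countable, $(\tau^*)^\omega$ is sustainable at $X_\zeta(\omega)$ for a.e. $\omega\in\{\zeta<\tau^*\}$. As $X_\zeta(\omega)\in K\subseteq R_\star$, it vanishes $\P^{X_\zeta(\omega)}$-a.s. Thus $\tau^*=\zeta$ a.s. on $\{\zeta<\tau^*\}$, so this event is null.

{\it Step 3: $R_\star\in\Ec$.} If $x\notin R_\star$, Steps 1 and 2 give $\rho_{R_\star}=\tau^*>0$ $\P^x$-a.s. Hence $R_\star$ is finely closed, and sustainability with $\sigma=0$ gives $J(x,R_\star)\ge f(x)$.

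Suppose that $x\in R_\star$ and $J(x,R_\star)>f(x)$. Then $\rho_{R_\star}>0$ $\P^x$-a.s. For $\sigma\in\Tc$, on $\{\sigma<\rho_{R_\star}\}$ we have either $X_\sigma=x$ or $X_\sigma\notin R_\star$. On this event, therefore,
\[
\E^x[\delta(\rho_{R_\star}-\sigma)f(X_{\rho_{R_\star}})\mid\Fc_\sigma]=J(X_\sigma,R_\star)\ge f(X_\sigma).
\]
So $\rho_{R_\star}$ is nonzero and sustainable at $x$, which contradicts $x\in R_\star$.

{\it Step 4: Optimality.} If $\tau$ is sustainable at $x$, then $\E^x[G_{\tau_u}]\le\E^x[G_{\tau^*}]=V(x,R_\star)$ for all $u$, by Lemma~\ref{lem:largest} and \eqref{later better}. With \eqref{W>V}, this gives $V(\cdot,R_\star)=W$. Finally, let $T\in\Ec$ be finely closed and $x\in R_\star$. Then $\tau_T\le\tau^*=0$ $\P^x$-a.s., so $x\in T$.
\end{proof}

\subsection{Discount Functions Comparable to an Exponential}
From now on, \eqref{DI} is no longer assumed.

\begin{Proposition}\label{prop:exp}
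Suppose Assumption~\ref{asm:H} holds, and $c\,\delta(t)\le e^{-\alpha t}\le\delta(t)$ for all $t\ge0$, with constants $\alpha,c>0$. Then there exists $R\in\Ec$ with $V(\cdot,R)\ge c\,W$.
\end{Proposition}

\begin{proof}
The discount function $e^{-\alpha t}$ satisfies \eqref{DI} and \eqref{integrable}. In this proof, $G$, $H$, $\Delta$, $\tau^*$ and $R_\star$ refer to $e^{-\alpha t}$, while $J$, $V$, $W$ and $\Ec$ refer to $\delta$. Let $U(x):=\sup_{\tau\in\Tc}\E^x[G_\tau]$.

Here $H(\sigma,\tau)=G_{\sigma\wedge\tau}-G_\tau$, so that $\Delta(x,\tau)\le U(x)-\E^x[G_\tau]$. Choose $\tau_n\in\Tc$ with $\E^x[G_{\tau_n}]\ge U(x)-2^{-n}$. By \eqref{limsup} and Lemma~\ref{lem:largest}, $\tau_n\vee\tau^*\to\tau^*$ $\P^x$-a.s. Then \eqref{later better} gives $\E^x[G_{\tau^*}]=U(x)$. By the assumption on $\delta$,
\begin{equation}\label{exp bound}
\E^x[\delta(\tau_{R_\star})f(X_{\tau_{R_\star}})]\ge U(x)\ge f(x)\vee c\,W(x),\quad\forall x\in\R^d.
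\end{equation}

The function $J(\cdot,R_\star)$ is Borel, since $\rho_{R_\star}=\lim_n(1/n+\tau^*\circ\theta_{1/n})$ $\P^x$-a.s. for all $x$. So $D:=\{x\in R_\star:J(x,R_\star)>f(x)\}$ is Borel. No point of $D$ is regular to $R_\star$. Hence $D$ is semipolar, and it is polar by Assumption~\ref{asm:H}. As in \cite[Proposition 4.1]{HW}, we remove it: $R:=R_\star\setminus D$ satisfies $J(\cdot,R)=J(\cdot,R_\star)$. This function is at most $f$ on $R$. It is at least $f$ on $D$, and also on $R_\star^c$ by \eqref{exp bound}. Thus $R\in\Ec$. Finally, $V(x,R)=f(x)\vee J(x,R_\star)$ dominates the left hand side of \eqref{exp bound}.
\end{proof}

\section{Obstructions to Optimality}\label{sec:obstruct}
Throughout this section, $X$ is the Ornstein--Uhlenbeck process
\begin{equation}\label{OU}
dX^{(1)}_u=-X^{(1)}_u\,du+dB^{(1)}_u,\qquad dX^{(i)}_u=-\mu X^{(i)}_u\,du+dB^{(i)}_u,\quad 2\le i\le d,
\end{equation}
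where $\mu\ge1$ and $B$ is a $d$-dimensional Brownian motion. We call it {\it standard} if $\mu=1$. It has a transition density, and hence a reference measure \cite[Lemma 2.1]{HW}. By Girsanov's theorem, it has the same thin and polar sets as Brownian motion, so it satisfies Assumption~\ref{asm:H}.

\subsection{Payoffs Concentrated near Walls}
Far from the origin, the first coordinate is an almost deterministic clock. Given a large parameter $\lambda$, define
\[
k(x):=\log(\lambda/x_1)\ \text{ if }x_1>0,\qquad k(x):=\infty\ \text{ if }x_1\le0.
\]
We drive the solutions of \eqref{OU} from all initial states by the same $B$. For any $\alpha>0$, integration by parts gives $|\int_0^ue^{-\alpha(u-s)}dB^{(i)}_s|\le2\sup_{s\le u}|B_s|$. The event
\[
\Gamma:=\Big\{\sup_{u\le\sqrt\lambda}|B_u|\le\sqrt\lambda\Big\}
\]
has probability tending to one as $\lambda\to\infty$. On $\Gamma$, for every initial state $x$ with $x_1>0$, every $u\le\sqrt\lambda$ and every $L\in\R$,
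\begin{align}
\big|k(X_u)\wedge L-(k(x)+u)\wedge L\big|&\le2e^L/\sqrt\lambda,\label{clock}\\
|X^{(i)}_u-x_ie^{-\mu u}|&\le2\sqrt\lambda,\qquad i\ge2.\label{transversal}
\end{align}
For \eqref{clock}, note that $k\wedge L$ is a Lipschitz function of $x_1/\lambda$ with constant $e^L$. We fix $L$ larger than all the clock levels that appear. Below, $o(1)$ denotes a quantity with a deterministic bound that tends to zero as $\lambda\to\infty$, uniformly over the initial states under consideration.

A {\it system of walls} consists of finitely many closed sets $K_i$, pairwise disjoint open sets $O_i\supseteq K_i$, and heights $h_i>0$. A {\it competitor} is a closed set
\[
T=\{k\ge b\}\cup Q,
\]
where $\{k=b\}$ is one of the walls and, for some $a<b$, the set $Q$ is $\{k\le a\}$, $\{k\le a,\ x_2\le0\}$ or $\{k\le a,\ x_2\ge0\}$. If the wall $\{k=b\}$ has height $h$, we put
\[
F_T(x):=h\,\E^x\big[\delta(\tau_{\{k\ge b\}})1_{\{\tau_{\{k\ge b\}}<\tau_Q\}}\big].
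\]
Note that $F_T=h$ on $\{k=b\}$.

\begin{Lemma}\label{lem:walls}
Consider a system of walls and finitely many competitors. Suppose that $F_T\ge h_i$ on $K_i\setminus\operatorname{int}T$ for each wall $K_i$ and each of these competitors $T$. Then there is a continuous $f$ with
\begin{equation}\label{sandwich}
\sum_ih_i1_{K_i}\le f\le\sum_ih_i1_{O_i}
\end{equation}
for which each of the competitors $T$ is an equilibrium and satisfies $V(\cdot,T)\ge F_T$ on $T^c$.
\end{Lemma}

\begin{proof}
We first show that $F_T$ is lower semicontinuous. If $x_n\to x$, the paths started at $x_n$ converge uniformly to the path started at $x$. The entry time of the closed set $Q$ is a lower semicontinuous function of the path. The entry times of $\{k\ge b\}$ converge a.s., because the path from $x$ a.s. enters this half-space and its interior at the same time. Fatou's lemma gives the claim.

Let $\widetilde F_T$ equal $\infty$ on $\operatorname{int}T$ and $F_T$ elsewhere. Then $\overline f:=(\sum_ih_i1_{O_i})\wedge\min_T\widetilde F_T$ is lower semicontinuous. By assumption, it dominates the upper semicontinuous function $\underline f:=\sum_ih_i1_{K_i}$. On a metric space, a continuous function can be inserted between two such real-valued functions (the Hahn--Kat\v etov--Tong theorem \cite{Tong}). Let $f$ be continuous with $\underline f\le f\le\overline f$.

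For $x\notin T$, the process is stopped on the wall $\{k=b\}$ whenever $\tau_{\{k\ge b\}}<\tau_Q$. Hence $J(x,T)\ge F_T(x)\ge f(x)$. For $x\in T$, the set $T$ contains a coordinate half-space or quarter-space with corner $x$, so $\liminf_{u\downarrow0}\P^x(X_u\in T)\ge1/4$. By the zero-one law, $x$ is regular to $T$, and $J(x,T)=f(x)$.
\end{proof}

\subsection{A Chain}

\begin{Proposition}\label{prop:chain}
Let $X$ be the standard Ornstein--Uhlenbeck process in $\R^d$, $d\ge1$. Suppose that $c\in(0,1]$ and $t_1,\dots,t_N>0$ satisfy
\[
c^N\delta(t_1)\cdots\delta(t_N)>\delta(t_1+\dots+t_N).
\]
Then there is a bounded continuous $f\ge0$ for which no equilibrium is $c$-optimal against closed equilibria.
\end{Proposition}

\begin{proof}
Choose $\gamma\in(0,c)$ for which the same inequality holds with $\gamma$ in place of $c$. Put $u_0:=0$, $u_i:=t_1+\dots+t_i$, $h_0:=1$, and $h_i:=h_{i-1}/(\gamma\delta(t_i))$. Then $\delta(u_N)h_N<1$.

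For $0\le i\le N$, take the wall $K_i:=\{k=u_i\}$, with $O_i:=\{|k-u_i|<1/\lambda\}$ and height $h_i$. With $\eta:=\frac12\min_it_i$, take the competitors
\[
T_i:=\{k\ge u_i\}\cup\{k\le u_{i-1}-\eta\},\quad1\le i\le N.
\]
All walls other than $K_{i-1}$ and $K_i$ lie in $\operatorname{int}T_i$. By \eqref{clock},
\[
F_{T_i}=\delta(t_i)h_i+o(1)=h_{i-1}/\gamma+o(1)\quad\text{on }O_{i-1}.
\]
For large $\lambda$, we thus have $cF_{T_i}>h_{i-1}$ on $O_{i-1}\subseteq T_i^c$. In particular, Lemma~\ref{lem:walls} applies and provides $f$.

Suppose that $R\in\Ec$ is $c$-optimal against closed equilibria. On $O_{i-1}$ we have $V(\cdot,R)\ge cF_{T_i}>h_{i-1}\ge f$. Since $V(\cdot,R)=f$ on $R$, the closure of $R$ misses the open sets $O_0,\dots,O_{N-1}$. Hence stopping at $\tau_R$ pays only in $O_N$. For $x\in K_0$, \eqref{clock} now gives
\[
1=f(x)\le V(x,R)\le\delta(u_N)h_N+o(1),
\]
where $o(1)$ does not depend on $R$. This is impossible for large $\lambda$.
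\end{proof}

\subsection{A Fork}
Define the long-run discount rate
\[
\bar r:=\limsup_{u\to\infty}\Big(-\frac1u\log\delta(u)\Big)\in[0,\infty].
\]
If $\bar r<\infty$, then $\delta>0$, and we set
\[
\psi(u):=-\log\delta(u)-\bar ru.
\]
The proof of Theorem~\ref{thm:main} will show that the chain gives the bound $\kappa(\delta)$ except in the following case:
\begin{equation}\label{hard case}
\text{\eqref{DI} fails,}\qquad\bar r<\infty,\qquad\inf\psi>-\infty,\qquad\sup\psi>0.
\end{equation}
The next lemma, proved in Appendix~\ref{app}, supplies the lags for the fork.

\begin{Lemma}\label{lem:lags}
Assume \eqref{hard case}. There exist $s,t>0$ and $h'>h>\delta(s+t)/\delta(s)$ with the following property. For every $\gamma\in(0,1)$, there is $v>0$ such that
\begin{gather}
\delta(s+nv)>\gamma\,\delta(s)\delta(v)^n\quad\text{and}\quad\delta(t+nv)>h'\delta(v)^n,\qquad\forall n=0,1,2,\dots,\label{lags1}\\
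\lim_{n\to\infty}\delta(u+nv)/\delta(v)^n=\infty,\qquad\forall u\ge0.\label{lags2}
\end{gather}
\end{Lemma}

\begin{Proposition}\label{prop:fork}
Assume \eqref{hard case}, and let $d\ge2$ and $c\in(0,1]$. There exist $\mu\ge1$ and a bounded continuous $f\ge0$ such that, for the process \eqref{OU}, no equilibrium is $c$-optimal against closed equilibria.
\end{Proposition}

\begin{proof}
Two streams, indexed by $j=1,2$, will merge shortly before the clock reads $0$. They then meet a prize $h$ at clock $0$ and a prize $1$ at clock $t$. Stream 1 needs the process to be stopped at the first prize, and stream 2 needs it to have a chance of reaching the second.

{\it Step 1: The constants.} Take $s,t,h,h'$ from Lemma~\ref{lem:lags}. Choose $\gamma\in(0,1)$ with
\[
\gamma h\delta(s)>h\delta(s)-(h'-h)\big(h\delta(s)-\delta(s+t)\big),
\]
and take the corresponding $v$. Set $s_1:=s$, $s_2:=v$, $g_1:=\gamma h\delta(s)$, and $g_2:=h'\delta(v)$. For any $p,q\ge0$ with $p+q\le1$,
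\begin{equation}\label{conflict}
p\,h\,\delta(s_j)+q\,\delta(s_j+t)<g_j\quad\text{for at least one }j\in\{1,2\}.
\end{equation}
Indeed, if $q<h'-h$, the left hand side for $j=2$ is at most $\delta(v)(h+q)<g_2$. If $q\ge h'-h$, the left hand side for $j=1$ is at most $h\delta(s)-q(h\delta(s)-\delta(s+t))<g_1$.

Let $\ell_{j,n}:=s_j+nv$, $m_{1,n}:=h\delta(\ell_{1,n})$, and $m_{2,n}:=\delta(\ell_{2,n}+t)$. By \eqref{lags1} and \eqref{lags2}, the ratio $g_j\delta(v)^n/m_{j,n}$ is less than one for all $n\ge0$ and tends to zero. We can therefore fix $N\ge1$, and then $\nu>1$, such that the numbers $g_{j,n}:=g_j(\nu\delta(v))^n$ satisfy
\begin{equation}\label{heights}
g_{j,n}<m_{j,n}\ \text{ for }0\le n\le N,\qquad g_{j,N}<c\,m_{j,N},\qquad j=1,2.
\end{equation}
Also, $h<\delta(t)$ by \eqref{lags1} with $n=0$. None of these constants depends on $\lambda$.

{\it Step 2: The payoff.} Take $\mu=\lambda$, $\eta:=(s\wedge v)/6$, $\epsilon_1:=1$, and $\epsilon_2:=-1$. For $j=1,2$ and $0\le n\le N$, define
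\[
\begin{array}{lll}
K_{j,n}:=\{k=-\ell_{j,n},\ \epsilon_jx_2\ge e^{\lambda(\ell_{j,n}-3\eta)}\},& O_{j,n}:=\{|k+\ell_{j,n}|<1/\lambda,\ \epsilon_jx_2>0\},&\text{height }g_{j,n};\\[3pt]
K':=\{k=0\},& O':=\{|k|<1/\lambda\},&\text{height }h;\\[3pt]
K'':=\{k=t\},& O'':=\{|k-t|<1/\lambda\},&\text{height }1.
\end{array}
\]
For large $\lambda$, this is a system of walls. With $Q_j:=\{k\le-5\eta,\ \epsilon_jx_2\le0\}$, take the competitors
\[
T_1:=\{k\ge0\}\cup Q_1,\qquad T_2:=\{k\ge t\}\cup Q_2.
\]
The sets $O_{3-j,n}$ of the other stream lie in $\operatorname{int}Q_j$, and $K''\subseteq\operatorname{int}T_1$. For large $\lambda$,
\begin{equation}\label{avoid}
\text{on $\Gamma$, a path started in $K_{j,n}$ does not meet $Q_j$ up to time $\sqrt\lambda$.}
\end{equation}
Indeed, for $u\le\ell_{j,n}-4\eta$, \eqref{transversal} gives $\epsilon_jX^{(2)}_u\ge e^{\lambda\eta}-2\sqrt\lambda>0$. For later $u\le\sqrt\lambda$, \eqref{clock} gives $k(X_u)>-5\eta$.

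By \eqref{clock} and \eqref{avoid}, $F_{T_j}=m_{j,n}+o(1)$ on $K_{j,n}$, and $F_{T_2}=\delta(t)+o(1)$ on $K'$. In view of \eqref{heights} and $h<\delta(t)$, Lemma~\ref{lem:walls} applies for large $\lambda$. It provides a payoff $f=f_\lambda$, bounded uniformly in $\lambda$, for which $T_1,T_2\in\Ec$ and
\begin{equation}\label{competitor value}
V(\cdot,T_j)\ge m_{j,N}+o(1)\quad\text{on }K_{j,N}.
\end{equation}

Suppose, for a contradiction, that for every large $\lambda$ some equilibrium $R=R_\lambda$ is $c$-optimal against closed equilibria. Let $\pi$ be the probability on $\{k=-\eta/2\}$ under which $x_2,\dots,x_d$ are independent $N(0,\frac1{2\lambda})$ variables. Set
\[
p_\lambda:=\P^\pi(\tau_R<\infty,\ X_{\tau_R}\in O'),\qquad q_\lambda:=\P^\pi(\tau_R<\infty,\ X_{\tau_R}\in O'').
\]
We let $\lambda\to\infty$ along a sequence on which $(p_\lambda,q_\lambda)\to(p,q)$. Fix $j$ for which \eqref{conflict} holds.

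{\it Step 3: The path along stream $j$.} Start $X$ at the point $x\in K_{j,N}$ with $x_2=\epsilon_je^{\lambda(\ell_{j,N}-2\eta)}$ and $x_i=0$ for $i\ge3$. Write $\tau:=\tau_R$, and let $\sigma_n$ be the entry time of $\{k\ge-\ell_{j,n}\}$, which is a.s. finite. Then $\sigma_N=0$, and $\sigma_n=(N-n)v+o(1)$ on $\Gamma$. By \eqref{transversal}, on $\Gamma$ and for large $\lambda$,
\[
\epsilon_jX^{(2)}_{\sigma_n}\ge e^{\lambda(\ell_{j,n}-2\eta+o(1))}-2\sqrt\lambda\ge e^{\lambda(\ell_{j,n}-3\eta)}.
\]
Thus $X_{\sigma_n}\in K_{j,n}$ and $f(X_{\sigma_n})=g_{j,n}$ on $\Gamma$. Introduce the deterministic times
\[
a_n:=(N-n)v+\eta\ \text{ for }1\le n\le N,\qquad a_0:=\ell_{j,N}-\eta.
\]
On $\Gamma$, we have $\sigma_n<a_n$. By \eqref{clock} and \eqref{avoid}, $O_{j,n}$ is the only open set of the system that the path visits during $[\sigma_n,a_n]$. Hence
\begin{equation}\label{local bound}
f(X_u)\le g_{j,n}\quad\text{for }u\in[\sigma_n,a_n],\text{ on }\Gamma.
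\end{equation}
By \eqref{eq sust}, $\E^x[(\delta(\tau-\sigma_n)f(X_\tau)-f(X_{\sigma_n}))1_{\{\sigma_n\le\tau\}}]\ge0$. By \eqref{local bound}, the integrand is nonpositive on $\Gamma\cap\{\tau\le a_n\}$. Writing $P_n:=\P^x(\tau>a_n)$, we obtain
\begin{equation}\label{key}
g_{j,n}P_n\le\E^x\big[\delta(\tau-\sigma_n)f(X_\tau)1_{\Gamma\cap\{\tau>a_n\}}\big]+o(1),\qquad0\le n\le N.
\end{equation}

{\it Step 4: $P_0\to0$.} We first show that the process forgets its stream. Let
\[
\sigma:=\inf\{u\ge a_0:k(X_u)=-\eta/2\},
\]
which is a.s. finite and determined by $X^{(1)}$. Condition on $\Fc_{a_0}$ and on the whole path of $X^{(1)}$. The variables $\sqrt{2\lambda}\,X^{(i)}_\sigma$, $i\ge2$, are then independent and Gaussian, with means $\sqrt{2\lambda}\,e^{-\lambda(\sigma-a_0)}X^{(i)}_{a_0}$ and variance $1-e^{-2\lambda(\sigma-a_0)}$.

The event $\{\sigma-a_0\ge\eta/4,\ \max_{i\ge2}|X^{(i)}_{a_0}|\le\lambda\}$ is determined by the conditioning. For large $\lambda$ it contains $\Gamma$, by \eqref{clock} and \eqref{transversal}. On this event the means are $o(1)$ and the variance is $1+o(1)$. The conditional law of $X_\sigma$ is therefore within $o(1)$ of $\pi$ in total variation. Put $\tau':=\sigma+\tau_R\circ\theta_\sigma$. Since $\{\tau>a_0\}\in\Fc_{a_0}$, the strong Markov property at $\sigma$ gives
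\begin{equation}\label{mixing}
\begin{aligned}
\P^x(\tau>a_0,\ \tau'<\infty,\ X_{\tau'}\in O')&=pP_0+o(1),\\
\P^x(\tau>a_0,\ \tau'<\infty,\ X_{\tau'}\in O'')&=qP_0+o(1).
\end{aligned}
\end{equation}

Now consider \eqref{key} for $n=0$. The event $\{\tau>\sqrt\lambda\}$ contributes $o(1)$, because $\delta$ vanishes at infinity. On $\Gamma\cap\{a_0<\tau\le\sqrt\lambda\}$, the payoff $f(X_\tau)$ can be positive in only two cases. Either $X_\tau\in O'$ and $\tau-\sigma_0=s_j+o(1)$, or $X_\tau\in O''$ and $\tau-\sigma_0=s_j+t+o(1)$. In both cases $\tau>\sigma$, so $\tau=\tau'$. Hence \eqref{key}, \eqref{sandwich} and \eqref{mixing} yield
\[
g_jP_0\le\big(p\,h\,\delta(s_j)+q\,\delta(s_j+t)\big)P_0+o(1).
\]
By \eqref{conflict}, $P_0\to0$.

{\it Step 5: The cascade.} Let $1\le n\le N$, and suppose that $P_{n-1}\to0$. On $\Gamma\cap\{a_n<\tau\le a_{n-1}\}$, \eqref{clock} and \eqref{avoid} show that $f(X_\tau)>0$ only if $X_\tau\in O_{j,n-1}$. In that case $\tau-\sigma_n=v+o(1)$. Thus \eqref{key} gives
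\[
g_{j,n}P_n\le\delta(v)g_{j,n-1}P_n+o(1).
\]
As $g_{j,n}=\nu\delta(v)g_{j,n-1}$ with $\nu>1$, we get $P_n\to0$.

By induction, $P_N\to0$. Then \eqref{local bound} gives $V(x,R)\le g_{j,N}+o(1)$. On the other hand, \eqref{competitor value} gives $V(x,R)\ge cV(x,T_j)\ge c\,m_{j,N}+o(1)$. This contradicts \eqref{heights}.
\end{proof}

\section{The Best Optimality Factor}\label{sec:main}

\subsection{The Main Result}

\begin{Theorem}\label{thm:main}
Let $\delta$ be any discount function, and let $\kappa(\delta)$ be given by \eqref{kappa}.
\begin{itemize}
\item[(i)] Let $d\ge1$, and let $X$ and $f$ be as in Section~\ref{sec:setup}, with \eqref{integrable} and Assumption~\ref{asm:H} in force. Then there exists $R\in\Ec$ such that
\[
V(x,R)\ge\kappa(\delta)W(x)\ge\kappa(\delta)V(x,T),\qquad\forall x\in\R^d,\ T\in\Ec.
\]
In particular, $R$ is $\kappa(\delta)$-optimal.
\item[(ii)] Let $d\ge2$ and $\kappa(\delta)<c\le1$. Then there exist an Ornstein--Uhlenbeck process \eqref{OU} and a bounded continuous $f\ge0$ for which no equilibrium is $c$-optimal, even against closed equilibria only.
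\end{itemize}
\end{Theorem}

\begin{proof}
(i) The second inequality is \eqref{W>V}. If \eqref{DI} holds, apply Proposition~\ref{prop:DI}. If $\kappa(\delta)=0$, take $R=\R^d$. Otherwise $r<\infty$, and the definitions of $r$ and $\kappa(\delta)$ give $\kappa(\delta)\delta(t)\le e^{-rt}\le\delta(t)$. Then Proposition~\ref{prop:exp} applies.

(ii) Since $\kappa(\delta)<1$, \eqref{DI} fails. Fix $t>0$ with $\delta(t)>0$. As $\delta$ is nonincreasing, $\liminf_{N\to\infty}\delta(Nt)^{1/N}=e^{-\bar rt}$. Proposition~\ref{prop:chain}, with $t_1=\dots=t_N=t$ and a suitable $N$, therefore gives the assertion whenever
\begin{equation}\label{chain bound}
c>e^{-\bar rt}/\delta(t).
\end{equation}
This settles the case $\bar r=\infty$. For $\bar r<\infty$, \eqref{chain bound} holds for some $t>0$ as soon as $c>\exp(\inf\psi)$, which settles the case $\inf\psi=-\infty$. It also settles the case $\psi\le0$, since then $r=\bar r$ and $\exp(\inf\psi)=\kappa(\delta)$. What remains is \eqref{hard case}, and this is covered by Proposition~\ref{prop:fork}.
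\end{proof}

For exact optimality, one fixed process detects every failure of \eqref{DI}, in any dimension.

\begin{Corollary}\label{coro:iff}
For any discount function $\delta$ and any $d\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] $\delta$ is log sub-additive.
\item[(b)] An optimal equilibrium exists for all $X$ and $f$ as in Section~\ref{sec:setup} that satisfy \eqref{integrable}.
\item[(c)] For the standard Ornstein--Uhlenbeck process in $\R^d$ and every bounded continuous $f\ge0$, some equilibrium is $1$-optimal against closed equilibria.
\end{itemize}
\end{Corollary}

\begin{proof}
Proposition~\ref{prop:DI} and \eqref{W>V} show that (a) implies (b), and (b) clearly implies (c). If $\delta(t_1)\delta(t_2)>\delta(t_1+t_2)$ for some $t_1,t_2>0$, then (c) fails by Proposition~\ref{prop:chain} with $N=2$ and $c=1$.
\end{proof}

\begin{Remark}
We have $0<\kappa(\delta)<1$ if and only if $\delta$ is non-exponential and $e^{-\alpha t}\le\delta(t)\le Ce^{-\alpha t}$ for some $\alpha,C>0$. Necessity is clear from \eqref{kappa}. Conversely, these bounds force $\alpha=r$. They also rule out \eqref{DI}, which would give $\delta(t)\le\delta(nt)^{1/n}\to e^{-\alpha t}$. Some examples follow.
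\begin{itemize}
\item For $\delta(t)=e^{-\alpha(t-t_0)^+}$ with $\alpha,t_0>0$, we get $\kappa(\delta)=e^{-\alpha t_0}$.
\item For $\delta(t)=2e^{-t}-e^{-2t}$, we get $\kappa(\delta)=1/2$.
\item For $\delta(t)=1/(1+t^p)$ and for $\delta(t)=e^{-t^p}$, we get $\kappa(\delta)=1$ if $0<p\le1$, and $\kappa(\delta)=0$ if $p>1$.
\end{itemize}
\end{Remark}

\begin{Remark}
Assumption~\ref{asm:H} enters Theorem~\ref{thm:main}~(i) only when $0<\kappa(\delta)<1$, and no reference measure is used. We do not claim that the equilibrium in part (i) satisfies the boundary condition that defines $\tEc$. Part (ii) concerns equilibria given by stopping regions, as in \cite{HW}, and the fork relies on the fact that such a policy cannot remember the stream. The fork also needs a second coordinate. We do not determine the best factor for $d=1$ in the case \eqref{hard case}.
\end{Remark}

\subsection{An Illustration}
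We return to the example in \cite[Section 4.4]{HW}. There, $X$ is a planar Brownian motion, $\delta(t)=1/(1+\beta t)$, and $f(x)=|x_1-x_2|\wedge a$, with $a,\beta>0$. Let $R_b:=\{|x_1-x_2|\ge b\}$, and let $a^*>0$ be the solution of
\[
a^*\int_0^\infty e^{-s}\sqrt{2\beta s}\tanh(a^*\sqrt{2\beta s})\,ds=1.
\]
By \cite[Lemma 4.3]{HW}, $R_b\in\Ec$ for $0\le b\le a\wedge\sqrt2a^*$. Huang and Wang show that $R_a$ is optimal among $\tEc$ if $a\le\sqrt2a^*$, and they leave the case $a>\sqrt2a^*$ open.

\begin{Proposition}
In this example, $R_{a\wedge\sqrt2a^*}$ is an optimal equilibrium for every $a>0$, and its value is $W$.
\end{Proposition}

\begin{proof}
We identify the set $R_\star$ of Proposition~\ref{prop:DI}. It consists of the states at which only zero is sustainable, so it is invariant under the isometries of $\R^2$ that preserve $f$. Thus $R_\star=\{|x_1-x_2|\in S\}$ for some Borel set $S\subseteq[0,\infty)$. The set $S$ is nonempty, since $\emptyset\notin\Ec$. It is closed, since $R_\star$ is finely closed and a linear Brownian motion immediately hits any set that accumulates at its starting point.

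Let $b:=\min S$. As $R_\star$ is contained in every closed equilibrium, $b\ge a\wedge\sqrt2a^*>0$. Suppose that $|x_1-x_2|>b$ and $x\notin R_\star$. Then $\tau_{R_\star}$ is a.s. positive and finite, and $f(X_{\cdot\wedge\tau_{R_\star}})$ is a strictly positive, bounded supermartingale. This gives $J(x,R_\star)<f(x)$, which is impossible. Hence $R_\star=R_b$. Also $b\le a$, since otherwise $J(x,R_b)<a=f(x)$ at the points with $|x_1-x_2|=a$, which lie outside $R_b$.

As in \cite[Section 4]{HN}, write $\delta(t)=\int_0^\infty e^{-s}e^{-\beta st}ds$. For $y:=|x_1-x_2|\le b$, this gives
\[
y\le J(x,R_b)=b\int_0^\infty e^{-s}\frac{\cosh(y\sqrt{\beta s})}{\cosh(b\sqrt{\beta s})}\,ds,
\]
with equality at $y=b$. Comparing left derivatives at $b$, we obtain
\[
b\int_0^\infty e^{-s}\sqrt{\beta s}\tanh(b\sqrt{\beta s})\,ds\le1.
\]
This means $b\le\sqrt2a^*$. Therefore $b=a\wedge\sqrt2a^*$.
\end{proof}

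\appendix
\section{Proof of Lemma~\ref{lem:lags}}\label{app}
The function $\psi$ is continuous, with $\psi(0)=0$ and $\limsup_{u\to\infty}\psi(u)/u=0$. It is not sub-additive, because \eqref{DI} fails. We have
\[
\frac{\delta(u+nv)}{\delta(v)^n}=\exp\big(-\bar ru-[\psi(u+nv)-n\psi(v)]\big).
\]
Hence \eqref{lags2} holds whenever $\psi(v)>0$. Put $\Psi_v(u):=\sup_{n\ge0}[\psi(u+nv)-n\psi(v)]$. It suffices to find $s,t>0$ and $\alpha<\psi(s+t)-\psi(s)$ such that, for every $\eps>0$, some $v>0$ satisfies
\begin{equation}\label{goal}
\psi(v)>0,\qquad\Psi_v(s)\le\psi(s)+\eps,\qquad\Psi_v(t)\le\alpha+\eps.
\end{equation}
Indeed, we can then choose $h<h'$ strictly between $\delta(s+t)/\delta(s)=e^{-\bar rt-\psi(s+t)+\psi(s)}$ and $e^{-\bar rt-\alpha}$. Given $\gamma$, \eqref{lags1} follows from \eqref{goal} with $\eps$ small enough.

\smallskip
{\it Case 1: There exist $s,t\ge0$ with $\psi(s)\ge0$ and $\psi(s+t)>\psi(s)+\psi^+(t)$.} Necessarily $s,t>0$. Take $\alpha:=\psi^+(t)$. For small $\eta>0$, the function $u\mapsto\psi(u)-\eta u$ takes a positive value and tends to $-\infty$. It therefore attains a maximum $M>0$ at some $v>0$, and $\psi(v)>0$. For $n\ge1$ and $u\ge0$,
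\[
\psi(u+nv)-n\psi(v)\le M+\eta(u+nv)-n(M+\eta v)\le\eta u.
\]
Thus $\Psi_v(u)\le\psi^+(u)+\eta u$, and \eqref{goal} holds once $\eta(s\vee t)\le\eps$.

\smallskip
{\it Case 2: For all $s,t\ge0$,}
\begin{equation}\label{case2}
\psi(s)\ge0\quad\Longrightarrow\quad\psi(s+t)\le\psi(s)+\psi^+(t).
\end{equation}
Since $\psi$ is not sub-additive, it must take a negative value.

We claim that $\psi\le0$ on a half-line. Suppose not. Then each connected component of $\{\psi\le0\}$ is a compact interval at whose endpoints $\psi$ vanishes. If $I=[a,b]$ and $I'=[a',b']$ are components, \eqref{case2} gives $\psi\le0$ on $(a+I')\cup(b'+I)=I+I'$. Choose $I$ to contain a point where $\psi<0$, so that $a<b$. By induction, $\psi\le0$ on $[na,nb]$ for every $n\in\N$. These intervals cover a half-line, a contradiction.

By the claim, $\psi$ attains its maximum $M>0$, and there is a largest maximizer $v$. As $\psi$ takes both signs, it has a zero $z>0$ in the closure of $\{\psi<0\}$. By the choice of $v$, we have $\psi(z+v)-M<0=\psi(z)$. By continuity, there is $s>0$ near $z$ with
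\[
-M<\psi(s)<0\quad\text{and}\quad\psi(s+v)-M<\psi(s).
\]
For $n\ge2$, we also have $\psi(s+nv)-nM\le-M<\psi(s)$. Hence $\Psi_v(s)=\psi(s)$.

Finally, $\psi$ is bounded below by \eqref{hard case}, so $\psi_\infty:=\limsup_{u\to\infty}\psi(u)$ is finite. Let $t\to\infty$ along a sequence on which $\psi(s+t)\to\psi_\infty$. Then also $\sup_{u\ge t}\psi(u)\to\psi_\infty$. Since $\psi(s)<0$, some $t>0$ satisfies
\[
\alpha:=\sup_{u\ge t}\psi(u)<\psi(s+t)-\psi(s).
\]
As $\psi(v)>0$, we have $\Psi_v(t)\le\alpha$. Thus \eqref{goal} holds for every $\eps>0$. \qed

\end{document}
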